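# The price of depth in smooth lists of halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth list of halfspaces consults linear classifiers in turn, and each answers with a probability that grows with its confidence. Kaul and Gordon (2017) assert that such lists, at any depth, generalize from $O(n/\epsilon^2)$ data whenever the inputs have a density on $\mathbb R^n$. We show that this is false, even on the line, and determine what is true. On every input domain, the amount of data is $\Lambda/\epsilon^2$ up to powers of $\log n$, where $\Lambda$ is the eluder dimension of linear functions on the domain. Nothing is assumed about depth, norms, or densities. Nearly tight bounds follow for continuous, Boolean, and finite-precision inputs. For bounded weights, the dependence on their total norm falls from quadratic to logarithmic. For every logconcave distribution, we prove the rate $O(n/\epsilon^2)$ with no logarithmic loss.

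## 1. Introduction

A function $f:\mathbb R^n\to[-1,1]$ describes a randomized classifier whose output has mean $f(x)$. Given $m$ independent examples from a distribution $\mathcal D$ on $\mathbb R^n\times\{-1,1\}$, its true and training correlations are
$$\chi(f)=\mathbf E\,f(x)y,\qquad \hat\chi(f)=\frac1m\sum_{i=1}^m f(x_i)y_i .$$
The smooth list $w_1,\dots,w_T$ of Kaul and Gordon (2017) visits its elements in order. Element $t$ answers $\operatorname{sgn}\langle w_t,x\rangle$ with probability $1-e^{-|\langle w_t,x\rangle|}$, and otherwise passes. If all elements pass, a coin is tossed. Let $\mathcal F$ contain the smooth lists of all lengths. We ask how large $m$ must be to make the deviation
$$\Delta_m(\mathcal D)=\mathbf E\sup_{f\in\mathcal F}\big(\chi(f)-\hat\chi(f)\big)$$
at most $\epsilon$. Such a bound protects any training algorithm from overfitting, however long it runs.

Counting parameters gives $O(n/\epsilon^2)$ for one halfspace, but grows with the length of a list. DeSalvo et al. (2015) refine this for cascades by accounting for the data that reach each stage. The main theorem of Kaul and Gordon (their Theorem 1) removes the length altogether, assuming only absolutely continuous inputs. Its proof moves a supremum outside an expectation. It also applies the halfspace bound to conditional distributions that are selected after seeing the sample. We know of no later correction.

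Norm constraints can replace depth in generalization bounds, as they do for neural networks (Golowich et al., 2018). For inputs in the unit ball and $\sum_t\|w_t\|\le\beta$, Theorem 2 of Kaul and Gordon states a bound of $O(\beta^2/\epsilon^2)$. We do not use it.

Outlier removal produces decision lists of halfspaces whose length depends on the bit complexity of the inputs (Blum et al., 1998; Dunagan and Vempala, 2004; Diakonikolas et al., 2019). Forster decompositions remove this dependence for particular learners (Diakonikolas et al., 2021). These works construct one short list, whereas $\Delta_m$ concerns all lists at once.

### 1.1 Our contributions

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

*Is absolute continuity enough?* No. A single distribution can require exponentially many data.

**Theorem 1** *For every $n\ge1$ there is a $\mathcal D$ with bounded, absolutely continuous inputs such that $\Delta_m(\mathcal D)\ge c/\log(2m)$ for all $m$.*

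*What determines the amount of data?* Call a sequence $x_1,\dots,x_k$ *escaping* if, for each $j$, some $w$ satisfies
$$\langle w,x_j\rangle^2>\sum_{i<j}\langle w,x_i\rangle^2 .$$
By the separation theorem, this says that no $x_j$ equals $\sum_{i<j}a_ix_i$ with $\sum a_i^2\le1$. Let $\Lambda(X)$ be the supremum of the lengths of escaping sequences in $X\subseteq\mathbb R^n$. This is the eluder dimension (Russo and Van Roy, 2013) of the class of all linear functions on $X$. Our main result is nearly tight on each individual domain.

**Theorem 2** *Let $X\subseteq\mathbb R^n$ be nonempty and let $\Lambda_m=\min\{\Lambda(X),m\}$. With the supremum taken over distributions whose inputs lie in $X$,*
$$\frac{c}{\log(2n)}\sqrt{\frac{\Lambda_m}{m}}\;\le\;\sup_{\mathcal D}\Delta_m(\mathcal D)\;\le\;C\sqrt{\frac{\Lambda_m\log(2n)}{m}} .$$

*What does a density provide?* The correct form of the original claim measures how far the density exceeds a Gaussian one. The cost is added to the dimension.

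**Theorem 3** *Let the inputs have density $p$. For every centered Gaussian density $\varphi$ and every $J\ge0$,*
$$\Delta_m(\mathcal D)\le 2\,\mathbf P\big(p(x)>e^J\varphi(x)\big)+C\sqrt{\frac{(n+J+\log m)\log(2n)}{m}} .$$
*Conversely, for all $n$ and $J$, some $\mathcal D$ with $p\le e^J\varphi$ has $\Delta_m(\mathcal D)\ge c\min\{1,\sqrt{(n+J)/m}\}$.*

For logconcave inputs, the original conclusion holds exactly. They need not be centered or isotropic, and the outputs are arbitrary.

**Theorem 4** *If the inputs have a logconcave density, then $\Delta_m(\mathcal D)\le C\sqrt{n/m}$. For Gaussian inputs and $m\ge n$, this rate is optimal.*

*What about discrete inputs and bounded weights?* Both have nearly matching bounds.

**Theorem 5** *Let $\epsilon\le c$. The worst-case amount of data needed for deviation at most $\epsilon$ obeys the following bounds.*

| Setting | Necessary | Sufficient |
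|---|---|---|
| Inputs in $\{-1,1\}^n$ | $cn\log(2n)/\epsilon^2$ | $Cn\log^2(2n)/\epsilon^2$ |
| Integer inputs in $[-2^b,2^b]^n$, integer $b\ge0$ | $cn(b+\log 2n)/\epsilon^2$ | $Cn(b+\log 2n)\log(2n)/\epsilon^2$ |
| Inputs in the unit ball, lists of total norm at most $\beta$, where $\beta\ge\sqrt n$ | $cn\log\big(\frac{2\beta}{\sqrt n}\big)/\epsilon^2$ | $Cn\log\big(\frac{2\beta}{\epsilon\sqrt n}\big)\log(2n)/\epsilon^2$ |

## 2. Smooth lists as mixtures

An odd *gate* $\kappa:\mathbb R\to[-1,1]$ and vectors $v_1,\dots,v_T$ define the list
$$g(x)=\sum_t\kappa(\langle v_t,x\rangle)\prod_{s<t}\big(1-|\kappa(\langle v_s,x\rangle)|\big)\in[-1,1].$$
We use the smooth, hard, and ramp gates
$$\psi(a)=\operatorname{sgn}(a)(1-e^{-|a|}),\quad \theta(a)=\operatorname{sgn}(a)\mathbf 1\{|a|\ge1\},\quad \rho(a)=\operatorname{sgn}(a)\min\{1,(|a|-1)_+\}.$$
On $[-1,1]^2$, the map $(z,r)\mapsto z+(1-|z|)r$ is $2$-Lipschitz in $z$ and $1$-Lipschitz in $r$. So two lists with gate values $z_t$ and $z'_t$ have outputs satisfying
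$$|g-g'|\le2\sum_t|z_t-z_t'|. \tag{1}$$

The lemmas in this section and the next are proved in the appendix.

**Lemma 6** *Mixtures: the smooth list $(w_t)$ is the expectation of the hard list $(w_t/\xi_t)$, where the $\xi_t$ are independent standard exponentials. It is also the expectation of the ramp list $(w_t/Y_t)$, for independent $Y_t$ that can be coupled so that $Y_t\le\xi_t\le2Y_t$.*

Any element has some chance of being magnified enough to answer. This limits how much can happen to an input before it is classified.

**Lemma 7** *Stopped sums: let $b_1,\dots,b_T\ge0$ be independent, with $\mathbf P(b_t\ge y)\le\frac2y\mathbf P(b_t\ge1)$ for $0<y\le1$. Let $\tau$ be the first index with $b_\tau\ge1$, or $T+1$ if there is none. Then $Z=\sum_{t<\tau}b_t^{5/4}$ satisfies $\mathbf EZ^4\le C$.*

### 2.1 On multiscale data, depth is expensive

Even a list of parallel vectors can fit a separate sign at each scale.

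**Lemma 8** *Scales: fix $w$, and let $p_l=\mathbf P(2^{-l}\le|\langle w,x\rangle|<2^{1-l})$ for $l\in\mathbb Z$. If the outputs are fair coins independent of the inputs, then $\Delta_m(\mathcal D)\ge c\sum_l\min\{p_l,\sqrt{p_l/m}\}$.*

To prove theorem 1, draw $l\ge1$ with probability $p_l\propto1/(l\log^2(l+1))$. Draw the first coordinate uniformly from $[2^{-l},2^{1-l})$, and the others uniformly from $[0,1]$. The $p_l$ decrease, so $p_l\le1/m$ for $l\ge m$. Lemma 8 gives $\Delta_m\ge c\sum_{l\ge m}p_l\ge c/\log(2m)$.

### 2.2 On logconcave data, depth is free

The inputs that pass a prefix of a hard list form a convex set, so their distribution remains logconcave. To prove theorem 4, we keep an element only if it has a fair chance of answering a constant fraction of these inputs. Few kept elements are needed to answer nearly everything. The elements dropped between two kept ones may be numerous, but one random signed sum of their vectors detects the inputs they answer.

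## 3. Describing a list on a sample

For a fixed sample, write $\|g\|_q=(\frac1m\sum_i|g(x_i)|^q)^{1/q}$ and
$$\hat{\mathcal R}(\mathcal G)=\mathbf E_\sigma\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(x_i),$$
where the $\sigma_i$ are independent uniform signs. The upper bound of theorem 2 follows from the next statement by symmetrization.

**Theorem 9** *For every sample, $\hat{\mathcal R}(\mathcal F)\le C\sqrt{\Lambda\log(2n)/m}$, where $\Lambda=\Lambda(\{x_1,\dots,x_m\})$.*

### 3.1 Upper bound

We may assume $\Lambda\ge1$, since otherwise all inputs are zero.

**Definition 10** *The energy of a ramp list at $x$ is $\mathcal E(x)=\sum_{t\le\tau}|\langle v_t,x\rangle|^{5/4}$, where $\tau$ is the first index with $|\langle v_\tau,x\rangle|\ge3$, or $T$ if there is none. Let $\mathcal G_M$ contain the ramp lists with $\|\mathcal E\|_4\le M$.*

**Lemma 11** *Low energy: on any sample, each smooth list is the expectation of a random ramp list with $\mathbf E\|\mathcal E\|_4^4\le C$.*

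We describe a low-energy list one element at a time. The *leverage* of an index $i$ in a set $S$ is
$$\sup_w\frac{\langle w,x_i\rangle^2}{\sum_{l\in S}\langle w,x_l\rangle^2},\qquad\text{with }0/0=0.$$
It is the $i$th diagonal entry of the orthogonal projection onto $V_S=\{(\langle w,x_l\rangle)_{l\in S}:w\in\mathbb R^n\}$. When all leverages are small, the cost of an element is proportional to the energy it uses.

**Lemma 12** *One element: suppose all leverages in $S$ are at most $\lambda\in(0,1]$. For $h\ge1$ and $\delta>0$, the set $U_h=\{u\in V_S:\lambda\sum_i|u_i|^{5/4}\le h\}$ has a partition into at most $\exp(Ch\delta^{-5/4}\log(2n/\lambda))$ cells of $\ell_\infty$-diameter at most $\delta$.*

As inputs are answered and leave $S$, the remaining leverages grow. As in outlier removal, we set aside the offending inputs. The next lemma bounds their number over the whole list.

**Lemma 13** *Few outliers: let $z_1,\dots,z_k\in X$ and $\lambda\in(0,1]$. Suppose that for each $j$, some $w$ has $\langle w,z_j\rangle^2>\lambda\sum_{i\le j}\langle w,z_i\rangle^2$. Then $k\le2\Lambda(X)/\lambda$.*

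We then repeat the description on the inputs set aside.

**Lemma 14** *Short descriptions: take any $d$ sample points, with repetition allowed, and define norms and $\mathcal G_M$ using these points. For $M\ge1$ and $0<\gamma\le1$, the class $\mathcal G_M$ splits into at most*
$$\exp\Big(C\Lambda M^{9/4}\gamma^{-7/4}\log\big(2n(1+d/\Lambda)\big)\Big)$$
*parts of $\|\cdot\|_2$-diameter at most $\gamma/2$.*

Subsampling removes $d$. Since $7/4<2$, chaining then loses no factor depending on $m$.

**Lemma 15** *Ramp complexity: for $M\ge1$, $\hat{\mathcal R}(\mathcal G_M)\le CM^2\sqrt{\Lambda\log(2n)/m}$.*

### 3.2 Lower bound

An escaping sequence can be fitted backwards, with one list element for each block of consecutive points. A pigeonhole argument finds a block length at which each element fits its own block and mostly passes the earlier ones.

**Lemma 16** *Fitting signs: let $x_1,\dots,x_k$ be escaping, with $k$ a power of two. There are smooth lists $f_s$, indexed by $s\in\{-1,1\}^k$, such that $\mathbf E_s\sum_js_jf_s(x_j)\ge ck/\log(2n)$ for uniform $s$.*

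## 4. Conclusion

The statistical cost of unbounded depth in smooth lists is governed by the eluder dimension of the inputs. Absolute continuity alone does not limit that cost, while logconcavity holds it to the rate for one halfspace. Two questions remain open.

*Are the factors of $\log n$ needed?* Theorem 2 is tight in every fixed dimension, and theorem 4 is tight in all parameters. We have not closed the remaining logarithmic gaps. On the Boolean cube, the answer lies between $n\log n/\epsilon^2$ and $n\log^2n/\epsilon^2$.

*Can particular algorithms do better?* Our lower bounds concern uniform convergence over all lists. An algorithm such as Kaul and Gordon's sequence of averages might explore a smaller class.

## References

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

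J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

N. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. *COLT*, 2009.

M. Cohen, C. Musco, and J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.

G. DeSalvo, M. Mohri, and U. Syed. Learning with deep cascades. *ALT*, 2015.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. arXiv:1906.10075, 2019.

I. Diakonikolas, D. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.

R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68, 2004.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

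D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

S. Kaul and G. Gordon. Depth without distress. Manuscript, 2017.

B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8, 1965.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.

T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790, 2022.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

## 5. Appendix

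### 5.1 Review of standard tools

Symmetrization gives $\Delta_m\le2\mathbf E\hat{\mathcal R}(\mathcal F)$. If the outputs are independent fair coins, then $\chi=0$ and $\Delta_m=\mathbf E\hat{\mathcal R}(\mathcal F)$. All our lower bounds use such outputs. We also use the following facts.

- **Dudley's integral.** If a class bounded by $1$ has packing numbers $N(\gamma)$ in $\|\cdot\|_2$, then $\hat{\mathcal R}\le Cm^{-1/2}\int_0^1\sqrt{\log N(\gamma)}\,d\gamma$.
- **VC covers.** Under any probability measure, a family of VC dimension at most $V\ge1$ has an $L_1$ cover of radius $\alpha\le1$ and size at most $(C/\alpha)^V$ (Haussler, 1995).
- **Relative deviations.** Let $\hat\mu$ be the empirical measure of $m\ge V$ draws from $\mu$. With probability at least $1-\delta$, every set $B$ in such a family has $\hat\mu(B)\le2\mu(B)+C(V\log(em/V)+\log(1/\delta))/m$. This follows from Boucheron et al. (2005, Theorem 5.1) and Sauer's lemma. Consequently, for all $m$,
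$$\mathbf E\sup_B(\hat\mu(B)-2\mu(B))_+\le C(V/m)^{0.9}. \tag{2}$$
- **Logconcave moments.** Linear images and convex restrictions preserve logconcavity. A logconcave real variable $a$ has $(\mathbf Ea^4)^{1/4}\le C\,\mathbf E|a|$ (Lovász and Vempala, 2007). The Paley–Zygmund inequality then gives $\mathbf P(|a|\ge\mathbf E|a|/2)\ge c$.

### 5.2 Proofs for section 2

**Proof of mixtures.** The elements are rescaled independently, so it suffices to treat one gate. Clearly $\mathbf E\theta(a/\xi)=\psi(a)$.

Take three independent variables: $U$ uniform on $[1,2]$, $G$ with $\mathbf P(G=k)=2^{-k}$ for $k\ge1$, and $\Gamma$ with density $te^{-t}$ on $(0,\infty)$. Put $Y=2^{-G}\Gamma$. Then $2^{-G}U$ is uniform on $(0,1)$, so $\xi=UY$ is standard exponential. Also $Y\le\xi\le2Y$. Since $|\rho(a)|=\mathbf P(U\le|a|)$, we get $\mathbf E\rho(a/Y)=\psi(a)$. ∎

**Proof of stopped sums.** Put $p_t=\mathbf P(b_t\ge1)$. Then
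$$\mathbf E\,b_t^{5/4}\mathbf 1\{b_t<1\}\le\int_0^1\tfrac54y^{1/4}\,\frac{2p_t}{y}\,dy=10p_t.$$
Hence $\mathbf EZ\le10\sum_t\mathbf P(\tau\ge t)p_t\le10$, and $\mathbf P(Z>20)\le1/2$. The same holds for the process started at any later index. Restart each time the running sum exceeds $20$. Summands are at most $1$, so $\mathbf P(Z>21k)\le2^{-k}$. ∎

**Proof of scales.** Use the list $(s_l2^lw)$, with $l$ increasing from $-L$ to $L$ and arbitrary signs $s_l$. Its value is $\sum_ls_lq_l(x)$, where
$$q_l(x)=\psi(2^l\langle w,x\rangle)\exp\Big(-\sum_{-L\le l'<l}2^{l'}|\langle w,x\rangle|\Big)$$
does not depend on the signs. At scale $l$ we have $|q_l(x)|\ge e^{-2}(1-e^{-1})$.

Let $m_l$ count the sample points at scale $l$. Optimizing the signs and applying Khintchine's inequality,
$$m\hat{\mathcal R}(\mathcal F)\ge\sum_{|l|\le L}\mathbf E_\sigma\Big|\sum_i\sigma_iq_l(x_i)\Big|\ge c\sum_{|l|\le L}\sqrt{m_l}.$$
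For $p_l>0$, Hölder's inequality gives $\mathbf E\sqrt{m_l}\ge(\mathbf Em_l)^{3/2}/(\mathbf Em_l^2)^{1/2}\ge mp_l/\sqrt{1+mp_l}$. Let $L\to\infty$. ∎

### 5.3 Proof of theorem 2

**Proof of low energy.** Start with the ramp list $v_t=w_t/Y_t$. Inserting $v/2$ immediately before an element $v$ does not change a ramp list. Indeed, the new element answers only if $|\langle v,x\rangle|>2$, and then $v$ would surely give the same answer. So replace each $v_t$ by the group $2^{-r}v_t,\dots,v_t/2,v_t$, where $r$ is large enough that $2^{-r}|\langle v_t,x_i\rangle|<3$ for all $i$.

Fix a sample point $x$. Put $\alpha_t=|\langle w_t,x\rangle|/3$ and $b_t=\alpha_t/Y_t$. The exponential distribution function is concave, so for $0<y\le1$,
$$\mathbf P(b_t\ge y)\le\mathbf P(\xi_t\le2\alpha_t/y)\le\tfrac2y\mathbf P(\xi_t\le\alpha_t)\le\tfrac2y\mathbf P(b_t\ge1).$$
A group with $b_t<1$ contributes at most $2(3b_t)^{5/4}$ to the energy. In the first group with $b_t\ge1$, the energy sum ends at an inner product of magnitude less than $6$. That group contributes at most $2\cdot6^{5/4}$. Thus $\mathcal E(x)\le C(1+Z)$, with $Z$ as in lemma 7. Average the fourth moments over the sample. ∎

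**Proof of one element.** We combine covering by mistake bounds (Zhang, 2002) with interpolation between successive scales (Bourgain et al., 1989). In this proof, norms on $\mathbb R^S$ are not normalized.

We show how to split a subset of $U_h$ of diameter at most $\eta$ into pieces of diameter at most $\eta/2$. Put $N=64h\eta^{-5/4}$. If $N>n$, the volume bound in the normed space $(V_S,\ell_\infty)$ gives at most $9^n\le9^N$ pieces.

Suppose $N\le n$, and fix $u_0$ in the subset. For any other member $u$, the residual $r=u-u_0$ has
$$\|r\|_2^2\le\eta^{3/4}\sum_i|r_i|^{5/4}\le\frac{4h\eta^{3/4}}\lambda=\frac{N\eta^2}{16\lambda}.$$
Let $\Pi$ project onto $V_S$. While some $|r_i|>\eta/4$, take the least such $i$ and subtract $\operatorname{sgn}(r_i)\frac\eta{4\lambda}\Pi e_i$ from $r$. We have $\langle r,\Pi e_i\rangle=r_i$ and $\|\Pi e_i\|_2^2=\Pi_{ii}\le\lambda$. So each update lowers $\|r\|_2^2$ by at least $\eta^2/(16\lambda)$, and there are at most $N$ updates.

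An updated index satisfies $\eta^2/16<r_i^2\le\Pi_{ii}\|r\|_2^2$, so $\Pi_{ii}>\lambda/N$. Since $\operatorname{tr}\Pi\le n$, at most $nN/\lambda$ indices qualify. There are therefore at most $(1+2nN/\lambda)^N\le(2n/\lambda)^{2N}$ sequences of signed updates. Two vectors with the same sequence differ by at most $\eta/2$ in every coordinate.

In either case the logarithm of the number of pieces is at most $CN\log(2n/\lambda)$. Begin at a scale $2^k\delta$ exceeding the diameter of $U_h$, and sum over $\eta=2^k\delta,\dots,2\delta$. ∎

**Proof of few outliers.** This is the bucket argument of Russo and Van Roy (2013). Distribute the points, in order, among $\lceil1/\lambda\rceil$ buckets. When $z_j$ arrives with witness $w$, some bucket has
$$\sum_{z\in\text{bucket}}\langle w,z\rangle^2\le\lambda\sum_{i<j}\langle w,z_i\rangle^2<\langle w,z_j\rangle^2.$$
Put $z_j$ there. Every bucket remains escaping, so it holds at most $\Lambda(X)$ points. ∎

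**Proof of short descriptions.** Call the points $x_1,\dots,x_d$, and put $\delta=\gamma/(20M)$. Fix in advance all partitions supplied by lemma 12, and a representative $\hat u$ in each cell.

A *scan* of a ramp list starts with a set of indices $S=S_0$ and a parameter $\lambda\in(0,1]$. To *clean* $S$, repeatedly remove the least index whose leverage exceeds $\lambda$, and call it *deferred*. Clean $S$ once. Then, for $t=1,\dots,T$, let $u=(\langle v_t,x_i\rangle)_{i\in S}$ and proceed as follows.

1. If all $|u_i|\le1$, skip this element.
2. Otherwise, record $h=\lceil\lambda\sum_i|u_i|^{5/4}\rceil$ and the cell of $U_h$ containing $u$. Remove from $S$ all $i$ with $|\hat u_i|\ge5/2$. Then clean $S$.

The positions $t$ are not recorded. The record determines the successive sets $S$ and the deferred set. The scan has three properties.

*Few indices are deferred.* Listed in reverse order of removal, the deferred points satisfy the hypothesis of lemma 13. There are at most $2\Lambda/\lambda$ of them.

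*There are few records.* A recorded $u$ has $\|u\|_\infty^2\le\lambda\sum_iu_i^2\le\lambda\|u\|_\infty^{3/4}\sum_i|u_i|^{5/4}$. Thus $\lambda\sum_i|u_i|^{5/4}>1$, and $h\le2\lambda\sum_i|u_i|^{5/4}$. If $i\in S$ at time $t$, all its earlier inner products have magnitude less than $3$. So $|u_i|^{5/4}$ is a term of $\mathcal E(x_i)$, and
$$\sum h\le2\lambda\sum_{i\in S_0}\mathcal E(x_i).$$
At most $2^H$ sequences of positive integers have sum at most $H$. By lemma 12, the number of records with $\sum h\le H$ is at most $\exp(CH\delta^{-5/4}\log(2n/\lambda))$.

*The record is accurate.* Suppose $i\in S_0$ is not deferred. Elements skipped while $i\in S$ have gate value zero at $x_i$. An element that removes $i$ has $|u_i|\ge2$, so it surely answers. Hence only elements recorded while $i\in S$ affect $g(x_i)$.

If $g'$ has the same record, the corresponding inner products differ by at most $\delta\le1/2$. Both gates vanish unless $|u_i|>1/2$, which occurs at most $2^{5/4}\mathcal E(x_i)$ times. By (1),
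$$|g(x_i)-g'(x_i)|\le5\delta\,\mathcal E(x_i).$$

Now make $P$ scans, where $P$ is least with $2^{-P}\le\gamma^2/64$. The first starts with all indices. Each later scan starts with those deferred by its predecessor. In scan $j$ use $\lambda_j=\min\{1,2^{j+1}\Lambda/d\}$. It defers at most $2^{-j}d$ indices, and none if $\lambda_j=1$. By Hölder's inequality, its record satisfies
$$\sum h\le2\lambda_j\,(2^{1-j})^{3/4}\,dM\le8\cdot2^{j/4}\Lambda M.$$
Since $\sum_{j\le P}2^{j/4}\le C\gamma^{-1/2}$ and $1/\lambda_j\le1+d/\Lambda$, the number of combined records is as claimed. Two lists with the same combined record satisfy
$$\|g-g'\|_2^2\le25\delta^2M^2+4\cdot2^{-P}\le\gamma^2/8.\qquad∎$$

**Proof of ramp complexity.** We use the subsampling argument of Dudley (1978). Take $N\ge2$ lists in $\mathcal G_M$ at pairwise distance at least $\gamma$, where $\gamma\le1$. Draw $d=\lceil128\gamma^{-2}\log N\rceil$ sample points independently and uniformly.

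By the multiplicative Chernoff bound, a given pair has subsample distance less than $\gamma/\sqrt2$ with probability at most $e^{-d\gamma^2/32}\le N^{-4}$. So some pair does with probability at most $1/8$. Each list has subsample energy norm above $2M$ with probability at most $1/16$. So more than half do with probability at most $1/8$.

Choose a subsample avoiding both events. Lemma 14 gives
$$\log(N/2)\le B\Lambda\log\big(2n(1+d/\Lambda)\big),\qquad B=CM^{9/4}\gamma^{-7/4}\ge1.$$
For $z=(\log N)/\Lambda$, this implies $z\le1+B\log(Cn(1+z)/\gamma^2)$. Use $\log(1+z)\le\log(2B)+(1+z)/(2B)$ and rearrange to get
$$\log N\le C\Lambda M^{9/4}\gamma^{-7/4}\log(4nM/\gamma).$$
Dudley's integral converges and gives the lemma. ∎

**Proof of theorem 9.** Write $f=\mathbf Eg$ as in lemma 11. Let $k\ge0$ be least with $g\in\mathcal G_{2^k}$. By Markov's inequality, each value of $k$ has probability at most $C16^{-k}$, uniformly in $f$. Every $\mathcal G_M$ contains zero, so for every $\sigma$,
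$$\sup_{f\in\mathcal F}\sum_i\sigma_if(x_i)\le C\sum_{k\ge0}16^{-k}\sup_{g\in\mathcal G_{2^k}}\sum_i\sigma_ig(x_i).$$
Take expectations and apply lemma 15. The series $\sum_k16^{-k}4^k$ converges. ∎

An escaping sequence has no repeated points, so a sample from $X$ has $\Lambda\le\Lambda_m$. This proves the upper bound of theorem 2.

**Proof of fitting signs.** Let $k=2^R$. For $0\le r\le R$, divide the indices into consecutive blocks of length $2^r$. Let $b_r(i)=\lceil i/2^r\rceil$, and let $j^*$ denote the last index in the block of $j$ at that level. Define
$$A_j^r=\eta I+\sum_{i\le j}(1+b_r(j)-b_r(i))^4x_ix_i^\top,$$
$$U_r=\sum_jx_j^\top(A_j^r)^{-1}x_j,\qquad G_r=\sum_jx_j^\top(A_{j^*}^r)^{-1}x_j.$$
Since the sequence is escaping, we can fix $\eta>0$ so small that each term of $U_R$ exceeds $1/2$. Also $U_0=G_0$. Each block contributes at most $n$ to $G_r$, so $G_r\le nk2^{-r}$.

We claim that, for $r\ge1$,
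$$U_{r-1}\ge U_r-30G_r. \tag{3}$$
Consider either half of a level-$r$ block. Let the half begin at $p+1$, and let the whole block end at $q$. For $p\le j\le q$, put
$$O=\eta I+\sum_{i\le p}(1+b_r(q)-b_r(i))^4x_ix_i^\top,\qquad D_j=O+\sum_{p<i\le j}x_ix_i^\top .$$
For $j>p$ we have $D_j=A_j^r$. Set $z_j=D_j^{-1}x_j$.

Halving the block length at most doubles $1+b_r(j)-b_r(i)$. So for $j$ in the chosen half, $A_j^{r-1}\preceq D_j+15O$. Therefore
$$x_j^\top(A_j^{r-1})^{-1}x_j\ge2\langle z_j,x_j\rangle-z_j^\top A_j^{r-1}z_j\ge x_j^\top D_j^{-1}x_j-15z_j^\top Oz_j.$$
The Sherman–Morrison formula gives $z_jz_j^\top\preceq D_{j-1}^{-1}-D_j^{-1}$. Telescoping,
$$\sum_{p<j\le q}z_j^\top Oz_j\le n-\operatorname{tr}(OD_q^{-1})=\sum_{p<j\le q}x_j^\top D_q^{-1}x_j.$$
The right side is at most this block's contribution to $G_r$. Summing over all halves proves (3).

It follows that $k/2\le30\sum_rG_r$. Levels with $2^r\ge240n$ contribute at most $k/4$ to the right side. So some $r$ has $G_r\ge ck/\log(2n)$. Fix it.

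For a block $B$ ending at $q$, put $A_B=A_q^r$ and $w_B=A_B^{-1}\sum_{l\in B}s_lx_l$. Let $f_s$ list the $w_B$ from the last block to the first. If $B$ is $h\ge0$ blocks after the block of $j$, then
$$\mathbf E_s\langle w_B,x_j\rangle^2\le x_j^\top A_B^{-1}x_j\le(1+h)^{-4}.$$
By Jensen's inequality, $x_j$ reaches the element of its own block with expected probability at least $\exp(-\sum_{h\ge1}(1+h)^{-2})\ge e^{-1}$. This probability depends only on the signs in later blocks.

In its own block $B$, write $\langle w_B,x_j\rangle=s_j\tau_j+\zeta$. Here $\tau_j=x_j^\top A_B^{-1}x_j\le1$, and $\zeta$ is independent of $s_j$ with $\mathbf E\zeta^2\le1$. Thus
$$\mathbf E\,s_j\psi(s_j\tau_j+\zeta)=\tfrac12\mathbf E\big(\psi(\zeta+\tau_j)-\psi(\zeta-\tau_j)\big)\ge\tau_j\mathbf Ee^{-|\zeta|-1}\ge e^{-2}\tau_j.$$
Every other term of $f_s(x_j)$ is unchanged when all signs in $B$ are flipped, so it is uncorrelated with $s_j$. Hence $\mathbf E\sum_js_jf_s(x_j)\ge e^{-3}G_r$. ∎

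**Proof of the lower bound.** Assume $\Lambda_m\ge1$. Take an escaping sequence whose length $k$ is a power of two in $(\Lambda_m/2,\Lambda_m]$, and draw inputs uniformly from it. Let $Z_j$ be the sum of the $\sigma_i$ attached to copies of its $j$th point.

We have $\mathbf EZ_j^2=m/k\ge1$ and $\mathbf EZ_j^4\le4(m/k)^2$. So the common value of $\mathbf E|Z_j|$ is at least $c\sqrt{m/k}$. Let $s_j$ be the sign of $Z_j$, with ties broken at random. Then $s$ is uniform and independent of the magnitudes. Choosing $f_s$ gives
$$\Delta_m\ge\frac1m\,\mathbf E|Z_1|\cdot\frac{ck}{\log(2n)}\ge\frac{c}{\log(2n)}\sqrt{\frac km}.\qquad∎$$

### 5.4 Proof of theorem 3

We bound escaping sequences by the determinant argument used for online leverage scores (Cohen et al., 2016). Put $A_j=\sum_{i\le j}x_ix_i^\top$. Along an escaping sequence, once $A_{j-1}$ is invertible,
$$\det A_j=(1+x_j^\top A_{j-1}^{-1}x_j)\det A_{j-1}>2\det A_{j-1}. \tag{4}$$

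**Lemma 17** *Short escapes: let $x_1,\dots,x_m$ be independent with densities $p_i$. Put $H=n+J+\log m$ and $X=\{x_i:p_i(x_i)\le e^J\varphi(x_i)\}$. With probability at least $1-2/m$, $\Lambda(X)\le40H$.*

**Proof** By linear invariance, take $\varphi$ to be standard. For $4n$ independent standard Gaussian vectors, $\det\sum xx^\top$ is distributed as a product of $n$ independent chi-squared variables, each with more than $3n$ degrees of freedom. With $\nu>3n$ degrees of freedom, the moment of order $-n$ is $\prod_{l=1}^n(\nu-2l)^{-1}\le n^{-n}$. Markov's inequality gives
$$\mathbf P\Big(\det\sum xx^\top\le n^ne^{-5H}\Big)\le e^{-5nH}.$$
So the probability that some $4n$ distinct points of $X$ have such a small determinant is at most $m^{4n}e^{4nJ}e^{-5nH}\le1/m$.

A standard Gaussian has $\mathbf Ee^{\|x\|^2/4}=2^{n/2}$. So the probability that some point of $X$ has $\|x\|^2>8H$ is at most $me^J2^{n/2}e^{-2H}\le1/m$.

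Outside these events, an escaping sequence of length $k>4n$ satisfies $2^{k-4n}n^ne^{-5H}\le\det A_k\le(8kH/n)^n$. Using $\log y\le y/e$,
$$(k-4n)\log2\le5H+n\log(k/n)+n\log(8H/n)\le5H+k/e+8H/e.$$
Hence $k\le40H$. ∎

Apply theorem 9 to the points in $X$. Each other point adds at most $1/m$ to $\hat{\mathcal R}$. Symmetrization gives the upper bound.

For the lower bound, again take $\varphi$ standard. First let the inputs be Gaussian, and use a large multiple of $w=\sum_i\sigma_ix_i$. Then
$$\Delta_m\ge\mathbf E\,\sigma_1\operatorname{sgn}\langle w,x_1\rangle=\mathbf P\big(|N(0,m-1)|<\|x_1\|\big)\ge c\min\{1,\sqrt{n/m}\}, \tag{5}$$
where the normal variable is independent of $x_1$. This suffices when $J\le3n$.

Otherwise put $L=\lfloor J\rfloor-2$. Draw $l$ uniformly from $\{1,\dots,L\}$, and draw the first coordinate uniformly from $[2^{-l},2^{1-l})$. Keep the other coordinates Gaussian. Then $p/\varphi\le5\cdot2^L\le e^J$, and lemma 8 gives $\Delta_m\ge c\min\{1,\sqrt{L/m}\}$. ∎

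### 5.5 Proof of theorem 4

Optimality is (5). For the upper bound, assume $m\ge64n$. Let $\mu$ and $\hat\mu$ be the true and empirical input distributions. Write a smooth list as $f=\mathbf Eg$, where $g$ is the hard list $v_t=w_t/\xi_t$.

**Shortening the list.** Fix $j\ge1$ and put $u=2^j$. Read the elements in order. In *stage* $l$, exactly $l$ elements have been kept, and $K_l$ is the convex set of inputs that pass them all. In this stage put
$$s_t=\mathbf E_\mu\big(|\langle w_t,x\rangle|\,\big|\,x\in K_l\big),\qquad b_t=us_t/\xi_t.$$
Keep element $t$ if $b_t\ge1$, and drop it otherwise. Halt early if $u^2$ elements have been kept or $\mu(K_l)=0$. Let $g_j$ be the list of kept elements.

Put $\mu_l=\mu(K_l)$ if stage $l$ is reached, and $\mu_l=0$ otherwise. The exponential density decreases. So, given that $t$ is the next element kept, $\xi_t\le s_t/2$ with probability at least $1/(2u)$. In that event, logconcavity implies that $t$ answers a constant fraction of $K_l$. Therefore
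$$\mathbf E\mu_l\le(1-c/u)^l.$$

**Detecting dropped elements.** Let $z_l$ be the sum of the vectors dropped in stage $l$, each multiplied by a fresh uniform sign. Let $B$ be the union of the sets $K_l\cap\{|\langle z_l,x\rangle|\ge1\}$. If we halted early, include the final $K_l$ in $B$.

Suppose $g(x)\ne g_j(x)$. Then the first element of $g$ to answer $x$ was either dropped or came after the halt. In both cases $x$ belongs to the set $K_l$ current at that time. If the element was dropped, flipping its sign changes $\langle z_l,x\rangle$ by at least $2$. Consequently, for every $x$,
$$\mathbf 1\{g(x)\ne g_j(x)\}\le2\,\mathbf P_{\rm signs}(x\in B). \tag{6}$$

Averaging over the signs and over $x\sim\mu$ conditioned on $K_l$, Minkowski's inequality and logconcavity give
$$\mathbf E\langle z_l,x\rangle^4\le3\Big(\sum_{t\text{ dropped}}\big(\mathbf E\langle v_t,x\rangle^4\big)^{1/2}\Big)^2\le Cu^{-4}\Big(\sum_{t\text{ dropped}}b_t^2\Big)^2,$$
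where the sums run over stage $l$. Conditional on the history at the start of the stage, the $b_t$ satisfy lemma 7. Dropped elements have $b_t^2\le b_t^{5/4}$, so the last expression has conditional mean at most $Cu^{-4}$. By Markov's inequality,
$$\mathbf E\mu(B)\le Cu^{-4}\sum_{l\ge0}(1-c/u)^l+(1-c/u)^{u^2}\le Cu^{-3}=C8^{-j}. \tag{7}$$

**Passing to the sample.** Each of the sets $B$, $\{g_j=1\}$, and $\{g_j=-1\}$ is given by one of $Cu^2$ fixed Boolean formulas in at most $Cu^2$ affine halfspaces. By Sauer's lemma, these sets lie in a family $\mathcal B_j$, independent of $f$, with VC dimension at most $V_j=Cnj4^j$.

Let $L$ be largest with $64^L\le m/n$. For $j\le L$ we have $V_j/m\le Cj16^{-j}$. So by (2), the variable $D_j=\sup_{B\in\mathcal B_j}(\hat\mu(B)-2\mu(B))_+$ has mean at most $C8^{-j}$.

Fix the sample, and cover $\mathcal B_j$ at radius $8^{-j}$. Taking differences of indicators gives a set $N_j\subseteq\{-1,0,1\}^m$ with $\log|N_j|\le Cnj^24^j$. Each $g_j$ differs from some $\pi_j\in N_j$ on at most a $2\cdot8^{-j}$ fraction of the sample. By (6) and (7), uniformly in $f$,
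$$\mathbf E_g\,\hat\mu(g\ne\pi_j)\le r_j:=C(8^{-j}+D_j).$$

**Chaining.** Put $\pi_0=0$, $N_0=\{0\}$, and $r_0=1$. Let $W_j$ be the maximum of $|\langle\sigma,h\rangle|/(m\|h\|_2)$ over nonzero $h\in N_j-N_{j-1}$. The subgaussian maximal inequality gives $\mathbf E_\sigma W_j\le Cj2^j\sqrt{n/m}$. Expand $g=(g-\pi_L)+\sum_{j=1}^L(\pi_j-\pi_{j-1})$ and average over $g$. For every $f$ and $\sigma$,
$$\frac1m\sum_i\sigma_if(x_i)\le2r_L+2\sum_{j=1}^LW_j\sqrt{r_j+r_{j-1}}.$$
Take the supremum over $f$. Then average over $\sigma$, and finally over the sample:
$$\mathbf E\hat{\mathcal R}(\mathcal F)\le C8^{-L}+C\sqrt{n/m}\sum_{j\ge1}j2^j8^{-j/2}\le C\sqrt{n/m}.\qquad∎$$

### 5.6 Proof of theorem 5

**Upper bound for discrete inputs.** Woodruff and Yasuda (2022) prove a closely related bound for online leverage scores of integer matrices.

Take an escaping sequence of $k$ integer vectors, and move to the front those that increase the dimension of the span. The sequence remains escaping. Indeed, the new predecessors of any other vector are independent modulo the span of its old predecessors, so they cannot help to represent it.

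Work in the span of the sequence, of dimension $r\le n$. There $\det A_r$ is a positive integer Gram determinant. By (4), $2^{k-n}\le\det A_k\le(kn4^b)^n$. Hence $k\le Cn(b+\log2n)$. Apply theorem 2. The cube is covered by $b=0$.

**Lower bound for discrete inputs.** By lemma 8, it suffices to find one $w$ whose inner products occupy many dyadic scales, and to draw uniformly from one input at each scale. The weights $w_i=2^{(b+1)i}$ and inputs $2^ae_i$, for $0\le a\le b$, give $n(b+1)$ scales.

Subset sums can occupy $cn\log n$ scales, a fact attributed to Goldmann (see Radzik, 1998). For completeness we derive it from the coin-weighing construction of Lindström (1965), in the Fourier form of Bshouty (2009).

Index $2^r$ coordinates by $z\in\{0,1\}^r$. For nonempty $a\subseteq\{1,\dots,r\}$, let $\omega_a(z)=(-1)^{\sum_{i\in a}z_i}$. For $0\le l<|a|$, choose $2^l$ even-parity strings on $a$. Let $x^{a,l}(z)$ indicate that the restriction of $z$ to $a$ is one of them. Then $\langle\omega_a,x^{a,l}\rangle=2^{l+r-|a|}$, and $\langle\omega_{a'},x^{a,l}\rangle=0$ unless $a'\subseteq a$.

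Number the sets by $\iota(a)$, in an order extending inclusion. Put $w=\frac32\sum_aK^{\iota(a)}\omega_a$, with $K$ a power of two. As $K\to\infty$,
$$\langle w,x^{a,l}\rangle=(\tfrac32+o(1))\,K^{\iota(a)}2^{l+r-|a|}.$$
These values occupy $\sum_a|a|=r2^{r-1}$ different scales. Finally, $\{0,1\}^{n-1}$ is a linear image of the face $x_n=1$ of $\{-1,1\}^n$. Taking the largest $r$ with $2^r\le n-1$ gives $cn\log n$ scales on that cube. For $n\le2$, one scale suffices.

**Upper bound for bounded norm.** Let $\mathcal F_\beta$ be the restricted class. Put $s=\epsilon/(8\beta)$, and perturb each sample point to $x_i'=x_i+N(0,s^2I)$ independently. By (1), every $f\in\mathcal F_\beta$ has $\mathbf E|f(x_i')-f(x_i)|\le2\beta s$. By Jensen's inequality, $\hat{\mathcal R}(\mathcal F_\beta)$ is at most $\epsilon/4$ plus the expectation of $\hat{\mathcal R}(\mathcal F)$ on the perturbed sample.

Let $\varphi$ be the density of $N(0,(s^2+1/n)I)$. Completing the square shows that the density of $x_i'$ is at most $e^J\varphi$, where
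$$J=\frac n2\log\Big(1+\frac1{ns^2}\Big)+\frac n2\le Cn\log\frac{2\beta}{\epsilon\sqrt n}.$$
Lemma 17 and theorem 9 bound the deviation by $\epsilon/2+C\sqrt{(n+J+\log m)\log(2n)/m}$. This is at most $\epsilon$ at the stated sample size.

**Lower bound for bounded norm.** Put $L=\lfloor\log_2(1+\beta/\sqrt n)\rfloor$. Draw inputs uniformly from the points $2^{-l}e_i$, for $0\le l<L$ and $1\le i\le n$. Use the lists $(2^ls_l)_{0\le l<L}$ with $s_l\in\{-1,1\}^n$. Their total norm is at most $\beta$.

On these inputs the passing probabilities do not depend on the signs, so the list is linear in its $nL$ signs. At $2^{-l}e_i$, the coefficient of $s_{l,i}$ is at least $e^{-1}(1-e^{-1})$. Optimizing the signs and applying Khintchine's inequality, as in lemma 8, gives deviation at least $c\min\{1,\sqrt{nL/m}\}$. ∎
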